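# Convex Inversion from Local Conditions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When does a system of $n$ equations $f(x,y)=0$, with $x\in\mathbb R^n$ and $y\in\mathbb R^m$, determine $x$ uniquely as a convex function $h(y)$? Warburton and Ziemba [11, Theorem 3] proved that it does if $x$ ranges over a rectangle, $f$ is quasiconcave and $C^1$, and $J_xf$ is a P matrix of Leontief type. They obtained uniqueness from the theorem of Gale and Nikaidô [3]. They also gave a necessary and sufficient condition for convexity [11, Theorem 1], which compares all pairs of solutions and presupposes a unique $C^1$ solution.

Convex maps with nonnegative inverse Jacobian are treated by Ortega and Rheinboldt [7, Chapter 13]. Würker [12] gave sufficient conditions for a component of $h$ to be convex or concave when the $f_i$ are convex. Planqué [8] gave a sign condition under which an invertible convex map has a convex inverse. Zampieri and Gorni [13] characterized the local homeomorphisms that are univalent with convex image. Sabatini [9] proved that a nonsingular $C^2$ map of the plane with one convex component is univalent.

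We give a necessary and sufficient condition for convex inversion that does not presuppose uniqueness (Theorem 2). It requires no convexity or quasiconcavity of $f$ and no sign pattern of $J_xf$. It also does not assume that $J_xf$ is nonsingular on the zero set, since this is part of the conclusion. We ask that the zero set be connected, be cut out with full rank, and satisfy a closedness condition. We ask further that each $y$ have at most countably many solutions, or else that $f$ be real analytic with $J_xf$ nonsingular at one zero. The only convexity requirement is that the local solutions supplied by the implicit function theorem be convex.

For example, let $F:\mathbb R^n\to\mathbb R^n$ be real analytic with $\det JF\not\equiv0$. Then $F$ is a diffeomorphism onto an open convex set, with convex inverse, if and only if

$$\det JF(x)\,\operatorname{adj}JF(x)\,F''(x)[v,v]\le 0\qquad\text{for all }x,v. \tag{1}$$

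Theorem 3 is an elementary complement, which extends the sufficient condition of [11] to arbitrary convex sets. Section 3 gives examples and determines, for $n\ge2$, exactly the open convex domains on which convexity of the local inverses forces univalence. Section 4 shows that the hypotheses cannot be omitted.

Our model is the passage from local to global convexity for hypersurfaces [5, 10] and for proper maps [1]. The use of mountain pass arguments to prove univalence is also known; see Katriel [6], and [4] for implicit functions. The mountain pass theorems of this kind assume local invertibility and some form of compactness. Here both have to be derived from convexity.

Inequalities between vectors or matrices are componentwise, and $v>0$ means that every component of $v$ is positive. A vector valued function is convex if its components are. Throughout, $U\subset\mathbb R^n\times\mathbb R^m$ is open, $n,m\ge1$, and $f:U\to\mathbb R^n$ is $C^1$ with Jacobian $Jf=[J_xf,J_yf]$. We write $z=(x,y)$ and $\pi(z)=y$, and set

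$$Z=\{z\in U:f(z)=0\},\qquad S=\pi(Z).$$

We assume $Z\ne\emptyset$. A zero is *regular* if $J_xf$ is nonsingular there, and $Z_{\rm reg}$ is the set of regular zeros. Near a regular zero $z$, the set $Z$ is the graph of a $C^1$ *local solution*, whose Jacobian at $y$ is

$$A(z)=-J_xf(z)^{-1}J_yf(z).$$

A *lower domain* is an open convex set $W\subset\mathbb R^n\times\mathbb R^m$ such that $(x,y)\in W$ and $x'\le x$ imply $(x',y)\in W$. Lower domains in $\mathbb R^n$ are defined in the same way, without $y$.

## 2. Global Inversion

We use three conditions.

**(H1)** $Z$ is connected, and the $n\times(n+m)$ matrix $Jf$ has rank $n$ on $Z$.

**(H2)** $Z$ is a relatively closed subset of some lower domain $W$.

**(L)** At each regular zero $(x,y)$, the local solution is convex on some ball about $y$.

Under (H1), $Z$ is a connected $C^1$ manifold of dimension $m$, and its normals at $z$ are the vectors $Jf(z)^Tq$, $q\in\mathbb R^n$. Condition (H2) is automatic if $U$ is a lower domain, for instance if $U=\mathbb R^n\times B$ with $B$ open and convex.

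If $f$ is $C^2$, a local solution satisfies $h''[w,w]=-(J_xf)^{-1}f''[v,v]$, where $v=(Aw,w)$. Thus (L) is then the pointwise inequality

$$\det J_xf(z)\,\operatorname{adj}J_xf(z)\,f''(z)[v,v]\le0\qquad(z\in Z,\ v\in\ker Jf(z)). \tag{2}$$

The first lemma restricts the way in which regular zeros can approach a singular one.

**Lemma 1.** *Assume* (H1) *and* (L). *If $z^*\in Z$ lies in the closure of $Z_{\rm reg}$, and $Z$ has a normal $(\lambda,\mu)$ at $z^*$ with $\lambda>0$, then $z^*$ is regular.*

*Proof.* Write the normal as $Jf(z^*)^Tq$, and put $\xi(z)=Jf(z)^Tq=(\lambda(z),\mu(z))$. After scaling $q$, choose $r>0$ such that the closed ball $N$ of radius $4r$ about $z^*$ lies in $U$ and

$$\lambda_i(z)\ge1,\qquad |\xi(z)-\xi(z')|\le\tfrac12\qquad(z,z'\in N,\ 1\le i\le n).$$

The mean value theorem, applied to $q\cdot f$, gives

$$|\xi(z')\cdot(z-z')|\le\tfrac12|z-z'|\qquad(z,z'\in Z\cap N). \tag{3}$$

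Let $V$ be a connected open neighborhood of $z^*$ in $Z$ of diameter less than $r/2$. Pick $z^0\in V\cap Z_{\rm reg}$, and put

$$A=A(z^0),\qquad \|w\|=|(Aw,w)|,\qquad E_\rho=\{y:\|y-y^0\|<\rho\}.$$

Call $\rho\in(0,r]$ admissible if there is a $C^1$ map $h$ on $E_\rho$ with $h(y^0)=x^0$ and with graph in $Z_{\rm reg}\cap N$. Such a map is unique, by the implicit function theorem and connectedness. It is convex by (L). Small radii are admissible, and taking a union shows that there is a largest admissible radius $\rho$. We show that $\rho=r$.

For $y\in E_\rho$ put $z=(h(y),y)$, $w=y-y^0$ and $d=h(y)-x^0-Aw$. Convexity gives $d\ge0$. Since $z-z^0=(Aw,w)+(d,0)$ and $\xi(z^0)$ is orthogonal to $(Aw,w)$, inequality (3) yields

$$|d|\le\lambda(z^0)\cdot d=\xi(z^0)\cdot(z-z^0)\le\tfrac12|z-z^0|.$$

Consequently

$$\tfrac23\|y-y^0\|\le|z-z^0|\le2\|y-y^0\|. \tag{4}$$

In particular, the graph of $h$ stays within $5r/2$ of $z^*$.

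Next we bound $Jh$. For $y,y'\in E_\rho$, convexity gives $Jh(y)(y'-y)\le h(y')-h(y)$, so the components of $Jh(y)(y'-y)$ are uniformly bounded above. Their weighted sum

$$\lambda(z)\cdot Jh(y)(y'-y)=-\mu(z)\cdot(y'-y)$$

is uniformly bounded, and the weights lie between $1$ and a constant. Hence each component is also uniformly bounded below. Subtracting the expressions for two choices of $y'$ shows that $Jh$ is bounded on $E_\rho$.

Thus $h$ extends continuously to $\overline E_\rho$, with graph in $Z\cap\operatorname{int}N$. At any point of this graph, a subsequential limit in the identity $J_yf=-J_xf\,Jh$ shows that the range of $J_yf$ lies in that of $J_xf$. Since $Jf$ has rank $n$, the point is regular.

For each $y\in\overline E_\rho$, take the local solution through $(h(y),y)$ on a ball $B_y$ centered at $y$, small enough that its graph lies in $Z_{\rm reg}\cap N$. It agrees with $h$ on the connected set $B_y\cap\overline E_\rho$. If two such balls meet, they share a point of the segment joining their centers, so the two local solutions agree on the whole intersection. They therefore extend $h$ to a neighborhood of $\overline E_\rho$. This forces $\rho=r$.

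The graph $G$ of $h$ over $E_r$ is open in $Z$. By (4), the points of $\overline G\setminus G$ are at distance at least $2r/3$ from $z^0$, so they are not in $V$. Hence $G\cap V$ is nonempty, open and closed in $V$. It follows that $z^*\in G\subset Z_{\rm reg}$. ∎

Call a $C^1$ function $\varphi$ on an open convex subset of $\mathbb R^n\times\mathbb R^m$ a *test function* if $\nabla_x\varphi>0$ and $\varphi-\varepsilon|y|^2$ is convex for some $\varepsilon>0$.

**Lemma 2.** *Assume* (H1) *and* (L), *and let $Z_{\rm reg}$ be dense in $Z$. Every critical point of the restriction of a test function $\varphi$ to $Z$ is a regular zero and a strict local minimizer of that restriction.*

*Proof.* At a critical point $\nabla\varphi$ is normal to $Z$, so the point is regular by Lemma 1. Let $h$ be the convex local solution there. The function $\varphi-\varepsilon|y|^2$ is convex and increasing in $x$, so $\varphi(h(y),y)-\varepsilon|y|^2$ is convex on a small ball. Thus $\varphi(h(y),y)$ is strictly convex on that ball, and its critical point is a strict minimizer. ∎

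The next lemma is a form of the finite dimensional mountain pass principle, in which an a priori bound replaces compactness.

**Lemma 3.** *Let $\varphi$ be a $C^1$ function on a connected $C^1$ manifold $X$, and suppose that all its critical points are strict local minimizers. Let $z^0$ be a critical point. For $c>\varphi(z^0)$, let $X_c$ be the component of $\{\varphi<c\}$ containing $z^0$. Suppose that for each $c$ some compact set $K_c\subset X$ contains every relatively compact $X_t$ with $t\le c$. Then every $X_c$ is relatively compact, and $\varphi(z)>\varphi(z^0)$ for all $z\ne z^0$.*

*In particular, the conclusion holds if all the sets $\{\varphi\le c\}$ are compact.*

*Proof.* Call $c$ good if $X_c$ is relatively compact and $\varphi>\varphi(z^0)$ on $X_c\setminus\{z^0\}$. Since $z^0$ is a strict local minimizer, values slightly above $\varphi(z^0)$ are good. The good values form an interval. Suppose that its supremum $c$ is finite.

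Components of open sets are path connected, so $X_c=\bigcup_{t<c}X_t\subset K_c$. Hence $c$ is good and $Q=\overline{X_c}$ is compact.

A point $z\in Q\setminus X_c$ has $\varphi(z)=c$ and is a limit of points with smaller values, so it is not critical. Using $\varphi$ as one coordinate, choose a neighborhood $V$ of $z$ such that $V\cap\{\varphi<c\}$ is connected and dense in $V\cap\{\varphi\le c\}$. This connected set meets $X_c$ and therefore lies in it. Thus $\varphi>c$ on $V\setminus Q$.

It follows that $Q$ has a relatively compact open neighborhood $O$ with $\varphi>c$ on $\overline O\setminus Q$. For $t$ slightly larger than $c$ we have $\varphi>t$ on $\partial O$. Then $X_t\subset O$ and $t$ is good, a contradiction. So every value is good, and $X=\bigcup_cX_c$ by path connectedness. ∎

Fix a convex $C^\infty$ function $\chi:\mathbb R\to\mathbb R$ with $\chi=0$ on $(-\infty,0]$, $\chi'>0$ on $(0,\infty)$, and $\chi(1)=1$. We use it to build a barrier.

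**Lemma 4.** *On every lower domain $W$ there is a convex $C^\infty$ function $b\ge0$ that is nondecreasing in $x$ and tends to $+\infty$ at each point of $\partial W$.*

*Proof.* If $\partial W$ is empty, take $b=0$. Otherwise, for $a\in\partial W$ choose an affine function $\ell_a$ with unit gradient such that $\ell_a(a)=0$ and $\ell_a<0$ on $W$. It is nondecreasing in $x$ because $W$ is a lower domain. Also $\ell_a(z)\le-\operatorname{dist}(z,\partial W)$ on $W$.

For each integer $k\ge1$, choose a finite set $P_k\subset\partial W$ such that the half-spaces $\{k\ell_a>-1\}$, $a\in P_k$, cover $\partial W\cap\{|z|\le k\}$. Put

$$b_k=\sum_{a\in P_k}\chi(2+k\ell_a).$$

Then $b_k\ge1$ near $\partial W\cap\{|z|\le k\}$, while $b_k=0$ at points of $W$ whose distance from $\partial W$ is at least $2/k$. The sum $b=\sum_kb_k$ is locally finite on $W$ and has the required properties. ∎

We can now pass from local to global convexity.

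**Theorem 1.** *Assume* (H1), (H2) *and* (L), *and let $Z_{\rm reg}$ be dense in $Z$. Then*

$$x\ge x^0+A(z^0)(y-y^0)\qquad\text{for all }z^0\in Z_{\rm reg},\ z\in Z. \tag{5}$$

*The set $\Omega=\pi(Z_{\rm reg})$ is open and convex, and $\Omega\subset S\subset\overline\Omega$. For each $y\in\Omega$ the system has exactly one solution $h(y)$, and $h$ is convex and $C^1$ on $\Omega$.*

*Proof.* With $b$ as in Lemma 4, define test functions on $W$ by

$$\psi_p(z)=\sum_{i=1}^nx_i+b(z)+|y|^2-p\cdot y\qquad(p\in\mathbb R^m).$$

Fix $z^0\in Z_{\rm reg}$, and put $d(z)=x-x^0-A(z^0)(y-y^0)$. Since $y$ is a local coordinate on $Z$ at $z^0$, we can choose $p$ so that $z^0$ is a critical point of $\psi=\psi_p$ on $Z$. For $c>\psi(z^0)$, let $Z_c$ be the component of $Z\cap\{\psi<c\}$ containing $z^0$.

*Step 1. If $Z_c$ is relatively compact in $Z$, then $d\ge0$ on $Z_c$.* For $\varepsilon>0$ and $1\le i\le n$, the function

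$$\varphi=d_i+\varepsilon\Big(\psi+\frac1{c-\psi}\Big)$$

is a test function on the open convex set $\{z\in W:\psi(z)<c\}$. The point $z^0$ is critical on $Z$ for both $d_i$ and $\psi$, hence for $\varphi$. On the compact closure of $Z_c$ in $Z$, the functions $d_i$ and $\psi$ are bounded, and $\psi=c$ at the points outside $Z_c$. So $\varphi$ has compact sublevel sets on $Z_c$. Lemmas 2 and 3, with $X=Z_c$, give $\varphi\ge\varphi(z^0)$ there. Letting $\varepsilon\to0$ gives $d_i\ge0$.

*Step 2. Proof of* (5). Let

$$K_c=\{z\in Z:d(z)\ge0,\ \psi(z)\le c\}.$$

On $K_c$ each $x_i$ is bounded below by an affine function of $y$. Hence $c\ge|y|^2-C(1+|y|)$ for a constant $C$, and $y$ is bounded. It follows that $x$ is bounded below and $\sum_ix_i+b$ is bounded above. Thus $x$ and $b$ are bounded, and the closure of $K_c$ is a compact subset of $W$. By (H2), $K_c$ is compact.

By Step 1, these sets satisfy the hypothesis of Lemma 3 for $\psi$ on $Z$. So every $Z_c$ is relatively compact. Step 1 now gives $d\ge0$ on $\bigcup_cZ_c=Z$, which is (5).

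*Step 3. Uniqueness.* Applying (5) in both directions shows that two regular zeros with the same $y$ coincide. Thus $Z_{\rm reg}$ is the graph of a $C^1$ map $h$ on the open set $\Omega$. Every zero $(x,y)$ is a limit of points of this graph. Hence $y\in\overline\Omega$, and $x=h(y)$ if $y\in\Omega$.

*Step 4. Convexity.* Since $d\ge0$ on all of $Z$, the estimate of Step 2 shows that each set $Z\cap\{\psi_p\le c\}$ is compact. For bounded $p$ and $c$, these sets lie in a common compact subset of $Z$. By Lemmas 2 and 3, $\psi_p$ has exactly one critical point on $Z$, namely its minimizer, and this point is regular. Let $y(p)\in\Omega$ be its projection. Uniqueness and compactness imply that $y(p)$ is continuous in $p$.

The function $g(p)=-\min_Z\psi_p$ is convex and has the continuous subgradient $y(p)$. It is therefore differentiable, with $\nabla g(p)=y(p)$.

Let $\bar y$ belong to the convex hull of $\Omega$. This hull is open, so $\bar y$ is interior to the convex hull of finitely many points $y^j\in\Omega$. For suitable constants $\delta>0$ and $C$,

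$$g(p)-p\cdot\bar y\ \ge\ \max_j\,p\cdot(y^j-\bar y)-C\ \ge\ \delta|p|-C.$$

The left side thus has a minimizer $p$, and there $\bar y=\nabla g(p)\in\Omega$. So $\Omega$ is convex, and $h$ is convex by (5). ∎

Theorem 1 leaves open the possibility of singular zeros over $\partial\Omega$. Excluding them gives the main result. In the analytic case we use the following theorem of Borel and Haefliger [2]: a nonempty closed real analytic subset $\Sigma$ of dimension $k$ in a real analytic manifold has a fundamental class modulo $2$. In particular, its Borel–Moore homology group $H_k^{BM}(\Sigma;\mathbb Z_2)$ is nonzero.

**Theorem 2.** *The following are equivalent.*

(a) *Every zero is regular, $S$ is open and convex, and for each $y\in S$ the system has exactly one solution $h(y)$, with $h$ convex and $C^1$.*

(b) (H1), (H2) *and* (L) *hold, and for each $y$ the system has at most countably many solutions.*

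*If $f$ is real analytic, they are also equivalent to*

(c) (H1), (H2) *and* (L) *hold, and at least one zero is regular.*

*Proof.* Statement (a) implies the conditions in (b) and (c), with $W=\mathbb R^n\times S$.

Assume (b). Suppose that a nonempty open subset of $Z$ contains no regular zero. Then $\pi|_Z$ has rank less than $m$ on that subset. Near a point where this rank is largest, the constant rank theorem gives an arc of solutions with the same $y$, contrary to (b). So $Z_{\rm reg}$ is dense and Theorem 1 applies.

Suppose that two distinct zeros $z,z'$ have the same projection $y^*$. Take any $s$ with $0<s<|z-z'|$ such that the closed ball of radius $s$ about $z$ lies in $U$. For each $\delta>0$, the graph of $h$ over the convex set $\Omega\cap\{|y-y^*|<\delta\}$ is connected and has both $z$ and $z'$ in its closure. It therefore meets the sphere of radius $s$ about $z$. Letting $\delta\to0$, we obtain a zero over $y^*$ on this sphere. There are uncountably many choices of $s$, contrary to (b).

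Thus $\pi$ is one-to-one on the $m$-manifold $Z$, and $S$ is open by invariance of domain. Since $\Omega$ is open and convex and $\Omega\subset S\subset\overline\Omega$, we have $S=\Omega$. This proves (a).

Now assume that $f$ is analytic and (c) holds. The analytic function $\det J_xf$ does not vanish identically on the connected analytic manifold $Z$. Hence $Z_{\rm reg}$ is dense, and Theorem 1 again applies.

By Step 4 of its proof, $\psi_0|_Z$ is a smooth function with compact sublevel sets whose only critical point is its minimizer. Its negative gradient flow carries any compact subset of $Z$, in finite time, into a coordinate ball about that point. Hence $Z$ has the homology of a point. So does $Z_{\rm reg}$, which is homeomorphic to the convex set $\Omega$. For the closed analytic set $\Sigma=Z\setminus Z_{\rm reg}$, Poincaré–Alexander duality now gives

$$H_k^{BM}(\Sigma;\mathbb Z_2)\cong H^{m-k}(Z,Z_{\rm reg};\mathbb Z_2)=0\qquad\text{for all }k.$$

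By the theorem of Borel and Haefliger, $\Sigma$ is empty. Statement (a) follows from Theorem 1. ∎

When a map on a lower domain is to be inverted, (H1) and (H2) are automatic.

**Corollary 1.** *Let $D\subset\mathbb R^n$ be a nonempty lower domain. Suppose that $F:D\to\mathbb R^n$ is $C^1$ and takes each value at most countably often, or that $F$ is real analytic with $\det JF\not\equiv0$. Then $F$ is a diffeomorphism onto an open convex set, with convex inverse, if and only if it has a convex local inverse at every point where $\det JF\ne0$. If $F$ is $C^2$, the latter condition is* (1) *on $D$.*

*Proof.* Apply Theorem 2 to $f(x,y)=F(x)-y$ on $U=W=D\times\mathbb R^n$. Here $Z$ is the graph of $F$, $J_yf=-I$, and (2) reduces to (1). ∎

The last theorem of this section allows any convex domain and a disconnected zero set. Its proof is the gradient argument of [11], together with the observation, familiar for convex maps [7], that this argument already gives uniqueness.

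**Theorem 3.** *Let $C\subset U$ be convex, and put $S_C=\pi(Z\cap C)$. Suppose that $K=\{z\in C:f(z)\ge0\}$ is convex, and that $J_xf$ has a nonnegative inverse at each point of $Z\cap C$. Then $Z\cap C$ is the graph of a map $h$ on $S_C$, and $h$ extends to a convex map on the convex hull of $S_C$. If $C$ is open, then $S_C$ is open and $h$ is $C^1$. If $C$ is a lower domain, then $S_C$ is convex.*

*Proof.* For $z^0\in Z\cap C$ and $z\in K$, the segment from $z^0$ to $z$ lies in $K$. Hence $Jf(z^0)(z-z^0)\ge0$. Multiplying by $J_xf(z^0)^{-1}$ gives

$$x\ge x^0+A(z^0)(y-y^0). \tag{6}$$

Uniqueness follows as in Step 3 above. The componentwise supremum over $z^0$ of the right side of (6) is convex and equals $h$ on $S_C$, so it is finite on the convex hull. The assertion for open $C$ follows from the implicit function theorem.

Let $C$ be a lower domain, let $z^0,z^1\in Z\cap C$, and put $z^t=(1-t)z^0+tz^1\in K$. The set $T=\{t\in[0,1]:y^t\in S_C\}$ is nonempty and open in $[0,1]$. For $t\in T$, two applications of (6) give

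$$x^0+A(z^0)(y^t-y^0)\le h(y^t)\le x^t.$$

These bounds confine $(h(y^t),y^t)$ to a compact subset of $C$. Hence $T$ is also closed, and $T=[0,1]$. ∎

Quasiconcavity of $f$ makes $K$ convex, and a P matrix of Leontief type has a nonnegative inverse. Thus Theorem 3 contains [11, Theorem 3] for open rectangles, and contains its uniqueness and convexity assertions for all rectangles.

## 3. Examples

We first give a system that satisfies Corollary 1 but has neither the convexity nor the sign properties used in [7, 8, 11, 12]. On $\mathbb R^2$ let

$$F(x)=\Big(\operatorname{arsinh}(x_1-x_2),\ \tfrac12\big(x_1+x_2-\sqrt{1+(x_1-x_2)^2}\,\big)\Big).$$

Its inverse is the convex map

$$h(y)=\big(y_2+\tfrac12e^{y_1},\ y_2+\tfrac12e^{-y_1}\big).$$

The function $F_1(x)-y_1$ is neither quasiconcave nor quasiconvex. Moreover, if $Jh(y)q\ge0$ for all $y$, then $q_1=0$. So no constant invertible recombination of the equations makes the inverse Jacobian everywhere nonnegative, or everywhere nonpositive.

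Next consider a nonlinear input-output system. Let $X=(0,\infty)^n$. Producing the gross output $x\in X$ consumes the inputs $a(x)\ge0$, where $a$ is real analytic but need not be monotone or convex. Meeting a final demand $y\in X$ requires

$$x-a(x)-y=0.$$

Every solution has $x\ge y$, so (H2) holds with $W=\mathbb R^n\times X$. Suppose that the set $P=\{x\in X:x>a(x)\}$ of productive outputs is connected, and that $I-Ja$ is nonsingular at one point of $P$. Then (H1) holds as well.

Condition (2) says the following. Whenever $x\in P$, the matrix $I-Ja(x)$ is nonsingular, and $(I-Ja(x))^Tq>0$, the Hessian of $q\cdot a$ at $x$ is positive semidefinite. In other words, input cost has nonnegative curvature under every valuation $q\in\mathbb R^n$ that gives all activities a positive marginal profit. By Theorem 2, this holds if and only if all of the following do:

- $I-Ja$ is nonsingular throughout $P$;
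- the attainable demands form an open convex set;
- each attainable demand is met by exactly one gross output, which is a convex function of the demand.

Our last example shows that lower domains are the correct class in Corollary 1, even for nonsingular analytic maps.

**Theorem 4.** *Let $n\ge2$, and let $D\subset\mathbb R^n$ be nonempty, open and convex. Every $C^1$ local diffeomorphism $D\to\mathbb R^n$ with convex local inverses is univalent if and only if $D$ is a lower domain. If $D$ is not a lower domain, there is a real analytic counterexample.*

*Proof.* A local diffeomorphism takes each value at most countably often, so sufficiency follows from Corollary 1.

For the converse, put $\sigma=\sum_ix_i$. On the half-space $H=\{\sigma>0\}$ define

$$F_0(x)=(r\cos t,\ r\sin t,\ x_3,\dots,x_n),\qquad r=\sqrt{1+\sigma/2},\quad t=x_1-\sigma/2.$$

With $(r,t)$ regarded as local polar coordinates in the $(y_1,y_2)$ plane, the local inverses are

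$$x_1=r^2-1+t,\qquad x_2=r^2-1-t-\sum_{j\ge3}y_j,\qquad x_j=y_j\quad(j\ge3).$$

In that plane the Hessian of $r^2$ is $2I$, and the Hessian of $t$ has eigenvalues $\pm r^{-2}$. Since $r>1$, the local inverses are convex. However, $F_0$ has the period $\omega=2\pi(1,-1,0,\dots,0)$.

If $D$ is not a lower domain, there are $x^0\in D$ and $x'\le x^0$ with $x'\notin D$. Choose $\nu$ such that $\nu\cdot(x-x')>0$ on $D$. Taking $x=x^0$ shows that $\nu$ has a positive component. Hence $\{w>0:\nu\cdot w=1\}$ is a nonempty relatively open subset of a hyperplane that misses the origin, and so it contains a basis of $\mathbb R^n$. Let $M$ have this basis as its columns.

The components of $M^{-1}w$ sum to $\nu\cdot w$. Therefore

$$F(x)=F_0\big(\kappa M^{-1}(x-x')\big)$$

is defined on $D$ for each $\kappa>0$. Its local inverses are convex because $M\ge0$. For large $\kappa$, the distinct points $x^0$ and $x^0+\kappa^{-1}M\omega$ both lie in $D$ and have the same image. ∎

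## 4. Remarks

None of the hypotheses that accompany (L) in Theorem 1 can be omitted. Theorem 4 shows this for (H2). For $n=m=1$, the equation $x^2-1=0$ satisfies every hypothesis except connectedness, and $x^2-y^2=0$ satisfies every hypothesis except the rank condition. Uniqueness fails in both cases. When only connectedness is lacking, Theorem 1 still applies to each component of $Z$, after the other components are removed from $U$.

To see that density of the regular zeros is needed, consider

$$y+\chi(-x_1)=0,\qquad x_2^2+\chi(x_1)-1=0$$

on $\mathbb R^2\times\mathbb R$. Conditions (H1) and (H2) hold, and the regular zeros are those with $x_1<0$. Let $\chi^{-1}$ denote the inverse of $\chi$ on $(0,\infty)$, which is concave. For $y<0$ the solutions are

$$x=\big(-\chi^{-1}(-y),\ \pm1\big).$$

Both are convex, so (L) holds but uniqueness fails.

Finally, singular zeros can occur under the hypotheses of Theorem 1, even for $C^\infty$ systems. For $n=1$ and $m=2$ let

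$$f(x,y)=y_2-\chi\Big(\sqrt{x^2+y_1^2}-x\Big).$$

This function is $C^\infty$ on $\mathbb R^3$, because all derivatives of $\chi$ vanish at $0$. Its zero set is a graph over the $(x,y_1)$ plane, and its singular zeros form the half-line $\{x\ge0,\ y=0\}$. On $\Omega=\{y_2>0\}$ the solution is

$$h(y)=\frac{y_1^2}{2s}-\frac s2,\qquad s=\chi^{-1}(y_2).$$

The right side is convex in $(y_1,s)$ and decreasing in $s$, and $s$ is concave in $y_2$. So $h$ is convex, and all hypotheses of Theorem 1 hold. Yet the boundary point $y=0$ has a half-line of solutions. Thus countability in Theorem 2(b) cannot be weakened to density of the regular zeros, and analyticity in Theorem 2(c) cannot be weakened to infinite differentiability.
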